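# Global convergence of stochastic gradient descent for separable McKean–Vlasov SDEs on sufficiently rich approximation spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agarwal, Amato, Pagliarani and dos Reis approximate McKean–Vlasov SDEs with separable coefficients by running stochastic gradient descent (SGD) on a non-convex fixed-point residual, over a finite-dimensional space of functions of time. They prove convergence to a stationary point. We prove convergence to the global minimizer. We assume bounded coefficients with bounded Lipschitz derivatives, exact simulation of the auxiliary SDEs, and a sufficiently rich space; on a horizon $T\ge1$, polynomials of degree at least $e^{cT}$ suffice.

For a specific choice of truncation and penalty, their algorithm converges almost surely, from every starting point, to a quasi-optimal approximation of the solution. A variant with restarts has mean-square optimization error $O(1/m)$ after $m$ steps, and converges geometrically with growing batches. An example shows that the degree must be exponential in $T$ to exclude non-global local minima. After a cut-off, the variant also covers coefficients of linear growth and interaction functions of polynomial growth, provided that the initial datum has all moments and a solution with a known bound exists.

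## 1. Introduction

This paper shows that the SGD method of Agarwal, Amato, Pagliarani and dos Reis [1], with suitable safeguards and enough basis functions, finds the global minimum of its objective. Its limit is then provably close to the solution of the underlying McKean–Vlasov stochastic differential equation (MV-SDE).

MV-SDEs are usually simulated through interacting particles [15]. Refinements include projected particle systems [5], iterative multilevel methods [16], sequentially interacting particles [10], and the single-ensemble multilevel scheme analysed in [7], which reaches accuracy $\epsilon$ at cost $O(\epsilon^{-2-\delta})$ for every $\delta>0$. All of these come with error bounds.

The method of [1] needs no interacting particles. It applies to equations of the form
$$dX_t=\bar\gamma(t)\big(\alpha(t,X_t)\,dt+\beta(t,X_t)\,dW_t\big),\qquad \bar\gamma(t)=\mathbb E[\varphi(X_t)],\qquad X_0=\xi. \tag{1.1}$$
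The curve $\bar\gamma$ is the fixed point of a map $\Psi$. SGD is applied to a truncated and penalized version of $F^2(\gamma)=\|\gamma-\Psi(\gamma)\|^2_{L^2}$ on a finite-dimensional space $S_n$. The main result, [1, Theorem 3.2], gives convergence to some stationary point, with no rate. The approximation estimate [1, Lemma 2.20] concerns global minimizers, so it does not apply to that limit. The authors point to [12] for a possible route to global convergence, but do not verify its geometric hypotheses. We know of no later work that closes this gap.

We prove the following results. Except in item 4, the coefficients are bounded with bounded Lipschitz derivatives. No ellipticity, weak interaction or short horizon is required.

1. **Global convergence (Theorem 3.1).** If $S_n$ is rich enough, a specific truncation and penalty leave exactly one stationary point, the global minimizer of $F$ on $S_n$. The algorithm of [1] converges to it almost surely. Its distance from $\bar\gamma$ is at most $C\operatorname{dist}(\bar\gamma,S_n)$, with $C$ independent of $n$.
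2. **Rates (Theorem 3.2).** On the same spaces, replacing truncation and penalty by a restart rule gives non-asymptotic error bounds. With polynomials, accuracy $\epsilon$ takes $O(\log(1/\epsilon))$ iterations and $O(\epsilon^{-2})$ samples.
3. **Sharpness (Theorem 4.1).** Polynomials of degree $n\ge e^{cT}$ are rich enough. For large $T$ and $3T\le n\le e^{T/3}$, non-global local minima can occur even when $\bar\gamma\in S_n$.
4. **Unbounded coefficients (Theorem 3.8).** After a cut-off, Theorem 3.2 holds in the growth setting proposed in [1, Remark 3.5], if $\xi$ has all moments and (1.1) has a solution with a known bound.

Several of the ideas have precedents. For ODEs, Amat and Pedregal [2] used the solvability of the linearized equation to show that critical points of a residual on the full function space are solutions. See [11] for a recent study of this question, and [9] for least-squares finite elements for ODEs. Our passage to a subspace uses a compactness argument familiar from projection methods for integral equations [3]. The rate analysis under a Polyak–Łojasiewicz inequality follows [14], growing batches appear in [13], and restarts appear in [8]. Proposition 3.9, which removes the condition on $S_n$ by reweighting the objective, adapts Klibanov's convexification [4].

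The work specific to this paper is to control $\Psi$ on a whole ball of $L^2$, uniformly in $n$ and with law-dependent diffusion, and to confine the iterates without creating new limit points. As in the analysis of [1], the auxiliary SDEs are simulated exactly. We count samples rather than arithmetic operations, and claim no cost advantage over multilevel methods.

Section 2 studies $\Psi$ and the finite-dimensional objective. Section 3 contains the algorithms and the convergence theorems, and Section 4 the example. Technical proofs are in the appendices.

| Notation | Meaning |
|---|---|
| $\mathbb H$, $\langle\cdot,\cdot\rangle$, $\Vert\cdot\Vert$ | $L^2([0,T],\mathbb R^K)$, its scalar product, and its norm or operator norm |
| $\Vert f\Vert_w^2$ | $\int_0^T\lvert f\rvert^2w^{-1}dt$, for a positive function $w$ |
| $\Vert\cdot\Vert_p$ | norm of $L^p(\Omega)$ |
| $J_k$ | orthogonal projection of $\mathbb H$ onto the step functions on $k$ equal cells of $[0,T]$ |
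| $c$ | a constant depending only on $R$ below, the dimensions, and $p$ where it occurs |
| $C$ | a constant in $[1,e^{cT}]$; in particular it is independent of $n$, $k$ and the basis |

## 2. MV-SDEs with separable coefficients

In (1.1), $W$ is a $q$-dimensional Brownian motion and $\xi$ is an independent $\mathbb R^d$-valued random variable. The Borel maps $\alpha,\beta,\varphi$ take values in $\mathbb R^{K\times d}$, $\mathbb R^{K\times d\times q}$ and $\mathbb R^K$, and $\gamma\alpha$ means $\sum_j\gamma_j\alpha_j$. We take $T\ge1$. A shorter horizon reduces to $T=1$ by rescaling time.

**Assumption 2.1.** There is $R\ge1$ such that, for every $t$, the maps $\alpha(t,\cdot)$, $\beta(t,\cdot)$ and $\varphi$ are $C^1$, they and their gradients are bounded by $R$, and their gradients are $R$-Lipschitz.

This holds for the bounded $C^2$ coefficients with bounded derivatives treated in [1]. No moment of $\xi$ is needed.

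### 2.1 The fixed-point map

For $\gamma,u\in\mathbb H$, let $Z=Z^\gamma$ and the tangent process $Y=Y^{\gamma,u}$ solve
$$dZ_t=\gamma(t)\,\mathbf b(t,Z_t)\,d\mathbf W_t,\qquad dY_t=\big[u(t)\,\mathbf b(t,Z_t)+\gamma(t)\,\nabla\mathbf b(t,Z_t)Y_t\big]d\mathbf W_t,$$
with $Z_0=\xi$ and $Y_0=0$. Here $\mathbf b=(\alpha,\beta)$ and $d\mathbf W_t=(dt,dW_t)$. These equations are strongly well posed, because their Lipschitz constants are square integrable in time. Put
$$\Psi(\gamma)(t)=\mathbb E[\varphi(Z^\gamma_t)],\qquad r(\gamma)=\gamma-\Psi(\gamma),\qquad F(\gamma)=\|r(\gamma)\|,$$
$$B=R\sqrt T,\qquad D=\{\gamma\in\mathbb H:\|\gamma\|\le5B\}.$$
Since $\|\Psi(\gamma)\|\le B$, we have
$$\|\gamma\|-B\le F(\gamma)\le\|\gamma\|+B. \tag{2.1}$$

**Proposition 2.2.** *Under Assumption 2.1, $\Psi$ is Fréchet differentiable on $\mathbb H$, with derivative $A_\gamma u=\mathbb E[\nabla\varphi(Z^\gamma)Y^{\gamma,u}]$. The following hold for $\gamma,\gamma'\in D$ and $u\in\mathbb H$.*

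*(a) We have $\|A_{\gamma'}-A_\gamma\|\le C\|\gamma'-\gamma\|$ and $\mathbb E|\nabla\varphi(Z_t^\gamma)Y_t^{\gamma,u}|^2\le C\int_0^t|u|^2$. Each of*
$$\mathbb E|Z^{\gamma'}_t-Z^\gamma_t|^2,\qquad|\Psi(\gamma')-\Psi(\gamma)|^2(t),\qquad|\Psi(\gamma')-\Psi(\gamma)-A_\gamma(\gamma'-\gamma)|(t)$$
*is at most $C\int_0^t|\gamma'-\gamma|^2$. The same is true on any ball of $\mathbb H$, with a constant depending on the ball.*

*(b) For every $k$, $\ \|(I-J_k)\Psi(\gamma)\|+\|(I-J_k)A_\gamma\|\le Ck^{-1/2}$.*

*(c) For $k\ge C$ there is a scalar step function $w$ on the $k$ cells, depending on $\gamma$ but not on $\gamma'$ or $u$, such that $1\le w\le C$ and*
$$\|A_\gamma u\|_w\le\tfrac12\|u\|_w,\qquad\|\Psi(\gamma')-\Psi(\gamma)\|_w\le\tfrac12\|\gamma'-\gamma\|_w.$$

The proof is in Appendix A. By (a), some iterate of $\Psi$ is a contraction of $D$. Hence $\Psi$ has a unique fixed point $\bar\gamma$, and $X=Z^{\bar\gamma}$ solves (1.1). Part (c) gives the stability estimates
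$$\|u\|\le C\|(I-A_\gamma)u\|,\qquad\|\gamma'-\gamma\|\le C\|r(\gamma')-r(\gamma)\|,\qquad\gamma,\gamma'\in D. \tag{2.2}$$

### 2.2 Restriction to a finite-dimensional domain

Fix linearly independent $g_0,\dots,g_n\in C([0,T],\mathbb R)$ and put $N=(n+1)K$. Let $\mathcal L:\mathbb R^N\to\mathbb H$ send a list of $n+1$ coefficients in $\mathbb R^K$ to the corresponding combination of the $g_i$, and let $S_n$ be its range. Let $P$ be the orthogonal projection onto $S_n$, and put
$$Q=I-P,\qquad\delta_n=\|Q\bar\gamma\|=\operatorname{dist}(\bar\gamma,S_n).$$

**Assumption 2.3.** There is an integer $k\ge e^{c_0T}$ such that $\|QJ_k\|\le k^{-1/2}$.

We write $J=J_k$ and $\varepsilon=k^{-1/2}$. The proofs use finitely many conditions of the form $C\varepsilon\le1/C$. The constant $c_0$, which depends only on $R$ and the dimensions, is fixed so that they all hold.

**Example 2.4.** Suppose that $\operatorname{dist}(f,S_n)\to0$ for every $f\in\mathbb H$. Then Assumption 2.3 holds for all large $n$, because $J_k$ has finite rank.

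For polynomials of degree at most $n$, it holds whenever $n\ge e^{cT}$. To see this, let $f$ be a scalar step function, extended by zero, and put $\ell=T/k$ and $s=1/(16k)$. The average of $f$ over $[t-s\ell,t]$ is within $2\sqrt s\|f\|$ of $f$ in $L^2$. Its Lipschitz constant is at most $2s^{-1}\ell^{-3/2}\|f\|$. By Jackson's theorem [17], a function with Lipschitz constant $1$ is uniformly within $c_JT/n$ of a polynomial of degree at most $n$, where $c_J$ is absolute. Hence
$$\|QJ_k\|\le\tfrac12k^{-1/2}+32c_Jk^{5/2}/n,$$
and $n\ge64c_Jk^3$ suffices.

Let $\Phi$ be the restriction of $F^2$ to $S_n$. Its gradient is $\nabla\Phi(\gamma)=2P(I-A_\gamma^*)r(\gamma)$, which is $C$-Lipschitz on $S_n\cap D$ by Proposition 2.2(a).

**Proposition 2.5.** *Under Assumptions 2.1 and 2.3, $\Phi$ has a unique global minimizer $\gamma^\star$ on $S_n$. It satisfies $\|\gamma^\star\|\le2B$ and*
$$\|\gamma^\star-\bar\gamma\|+F(\gamma^\star)\le C\delta_n. \tag{2.3}$$
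*For $\gamma\in S_n\cap D$, each of the quantities*
$$\|\gamma-\gamma^\star\|^2,\qquad\Phi(\gamma)-\Phi(\gamma^\star),\qquad\|\nabla\Phi(\gamma)\|^2 \tag{2.4}$$
*is at most $C$ times each of the others. In particular, $\gamma^\star$ is the only stationary point of $\Phi$ in $D$.*

*Proof.* We have $\|Qf\|\le\varepsilon\|f\|+\|(I-J)f\|$ for every $f\in\mathbb H$. So Proposition 2.2(b) gives
$$\|Q\Psi(\gamma)\|+\|QA_\gamma\|\le C\varepsilon,\qquad\gamma\in D. \tag{2.5}$$
In particular $\delta_n\le C\varepsilon$.

By (2.1), global minimizers exist, and each has $F\le F(0)\le B$ and therefore norm at most $2B$. Let $\gamma^\star$ be one of them. Then $F(\gamma^\star)\le F(P\bar\gamma)\le C\delta_n$, and (2.2) yields (2.3).

Fix $\gamma\in S_n\cap D$, and put $u=\gamma-\gamma^\star$ and $z=r(\gamma)-r(\gamma^\star)$. Then $\|u\|/C\le\|z\|\le C\|u\|$. Since $Qu=0$,
$$\|Qz\|=\Big\|\int_0^1QA_{\gamma^\star+su}u\,ds\Big\|\le C\varepsilon\|u\|.$$
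It follows that $\|Pz\|\ge\|u\|/C$.

For $f\in S_n$, (2.2) and (2.5) give
$$\|P(I-A_\gamma)f\|\ge\|(I-A_\gamma)f\|-\|QA_\gamma f\|\ge\|f\|/C.$$
An operator on the finite-dimensional space $S_n$ has the same singular values as its adjoint. Hence $\|P(I-A_\gamma^*)f\|\ge\|f\|/C$ for $f\in S_n$.

Using $\nabla\Phi(\gamma^\star)=0$, write
$$\tfrac12\nabla\Phi(\gamma)=P(I-A^*_\gamma)Pz+P(I-A_\gamma^*)Qz+P(A^*_{\gamma^\star}-A^*_\gamma)r(\gamma^\star).$$
The first term has norm at least $\|u\|/C$. The other two have norm at most $C\varepsilon\|u\|$. Thus $\|\nabla\Phi(\gamma)\|\ge\|u\|/C$. The reverse bound follows from the Lipschitz continuity of $\nabla\Phi$.

Finally, $\langle r(\gamma^\star),(I-A_{\gamma^\star})u\rangle=0$, so
$$\Phi(\gamma)-\Phi(\gamma^\star)=\|z\|^2+2\langle r(\gamma^\star),\,z-(I-A_{\gamma^\star})u\rangle.$$
By Proposition 2.2(a), the last term is at most $C\varepsilon\|u\|^2$ in absolute value. This proves the comparison (2.4), and with it the uniqueness of $\gamma^\star$. ∎

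## 3. Stochastic gradient descent

### 3.1 Preliminaries

Given $\gamma$ and a batch size $M$, draw $2M$ independent copies of $(\xi,W)$. Use the first $M$ to produce copies $Z^i$ of $Z^\gamma$. Use the others to produce copies $(\tilde Z^i,\tilde Y^{i,u})$ of $(Z^\gamma,Y^{\gamma,u})$. Define
$$\hat r=\gamma-\frac1M\sum_{i=1}^M\varphi(Z^i),\qquad\hat Au=\frac1M\sum_{i=1}^M\nabla\varphi(\tilde Z^i)\tilde Y^{i,u}. \tag{3.1}$$
By independence, $2\langle\hat r,u-\hat Au\rangle$ is an unbiased estimator of the derivative of $F^2$ in the direction $u$. For $M=1$ it is the estimator of [1]. For $M>1$ we average the two factors separately, whereas [1] averages their products.

The objective in [1] is
$$G(a)=F^2(\mathbf h\circ\mathcal La)+H(a),\qquad a\in\mathbb R^N,$$
where $\mathbf h$ is a truncation and $H$ a penalty. We take any $\mathbf h\in C_b^2(\mathbb R^K,\mathbb R^K)$ such that
$$\mathbf h(x)=x\quad\text{for }|x|\le\max\{\|\gamma\|_\infty:\gamma\in S_n\cap D\}. \tag{3.2}$$
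By Proposition 2.2(a), the gradient of $\gamma\mapsto F^2(\mathbf h\circ\gamma)$ on $S_n$ is bounded by some $\Gamma<\infty$, which may depend on $n$.

Let $\mathcal C$ be the closed convex set of step functions $f$ on the $k$ cells with $|f|\le R$. The projection onto $\mathcal C$ is $\Pi\gamma=\pi\circ J\gamma$, where $\pi$ projects $\mathbb R^K$ onto the closed ball of radius $R$. We take
$$H(a)=\nu\big(\|\mathcal La-\Pi\mathcal La\|-3B\big)_+^2,\qquad\nu>\Gamma/B. \tag{3.3}$$
This is a multiple of the squared distance from $\mathcal La$ to a bounded closed convex set. So $H$ is coercive and has a Lipschitz gradient. It vanishes when $\|\mathcal La\|\le3B$.

### 3.2 Algorithms

The learning rates $\eta_m>0$, the batch sizes $M_m$ and the starting points are deterministic. Each iteration uses fresh samples, and $\mathcal F_m$ is generated by the samples of the first $m$ iterations. Some statements require
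$$\sum_m\eta_m=\infty,\qquad\sum_m\eta_m^2<\infty. \tag{3.4}$$

**Algorithm 1** (SGD-MVSDE of [1]). Start from $\mathbf a_0\in\mathbb R^N$. For $m=0,1,\dots$:

1. Compute (3.1) at $\gamma=\mathbf h\circ\mathcal L\mathbf a_m$ with $M=1$.
2. Let $\mathbf v_{m+1}\in\mathbb R^N$ have entries $2\langle\hat r,u_i-\hat Au_i\rangle$, where $u_i$ is the $i$-th partial derivative of $a\mapsto\mathbf h\circ\mathcal La$ at $\mathbf a_m$.
3. Set $\mathbf a_{m+1}=\mathbf a_m-\eta_m(\mathbf v_{m+1}+\nabla H(\mathbf a_m))$.

**Algorithm 2** (restarts, no truncation or penalty). Let $e_1,\dots,e_N$ be an orthonormal basis of $S_n$. Start from $\gamma_0\in S_n\cap D$. For $m=0,1,\dots$:

1. Compute (3.1) at $\gamma=\gamma_m$ with $M=M_m$.
2. Set $v_{m+1}=2\sum_i\langle\hat r,e_i-\hat Ae_i\rangle e_i$.
3. Set $\gamma_{m+1}=\gamma_m-\eta_mv_{m+1}$ if this point lies in $D$. Otherwise *restart* by setting $\gamma_{m+1}=0$. The counter $m$ is not reset.

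### 3.3 Convergence

**Theorem 3.1 (Global convergence).** *Let Assumptions 2.1 and 2.3 hold, together with (3.2)–(3.4). Then $\mathcal L^{-1}\gamma^\star$ is the unique global minimizer of $G$. For every $\mathbf a_0$, Algorithm 1 satisfies, almost surely,*
$$\mathcal L\mathbf a_m\to\gamma^\star,\qquad\text{and hence}\qquad\lim_{m\to\infty}\|\mathcal L\mathbf a_m-\bar\gamma\|\le C\delta_n.$$

**Theorem 3.2 (Rates).** *Let Assumptions 2.1 and 2.3 hold. There is $L=e^{cT}$ such that Algorithm 2 has the following properties.*

*(i) Under (3.4), $\gamma_m\to\gamma^\star$ almost surely, for any batch sizes.*

*(ii) If $M_m=M$ and $\eta_m=\eta/(m+1)$ with $\eta\ge2L$, then for $m\ge1$*
$$\mathbb E\|\gamma_m-\bar\gamma\|^2\le C\delta_n^2+\frac{C\eta^2(1+N/M)}{m}.$$

*(iii) Put $\theta=1-1/(16L^3)$. If $\eta_m=1/(4L^2)$ and $M_m=\max\{N,\lceil\theta^{-m}\rceil\}$, then*
$$\mathbb E\|\gamma_m-\bar\gamma\|^2\le C\delta_n^2+C(1+N\delta_n^2)\,\theta^m.$$

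*(iv) If $\|\gamma_0\|\le B$, the probability that a restart ever occurs is at most $C\sum_m\eta_m^2(1+N/M_m)$.*

*In (ii) and (iii), the second term alone bounds $\mathbb E\|\gamma_m-\gamma^\star\|^2$.*

**Corollary 3.3.** *Let Assumption 2.1 hold and let $0<\epsilon<1$. Run Algorithm 2 as in (iii), with polynomials of degree $\lceil C/\epsilon\rceil$. After at most $C\log(2/\epsilon)$ iterations, using at most $C\epsilon^{-2}$ samples of $(\xi,W)$, it returns $\gamma_m$ with*
$$\mathbb E\|\gamma_m-\bar\gamma\|^2+\sup_{t\le T}\mathbb E|Z_t^{\gamma_m}-X_t|^2\le\epsilon^2.$$
*Here $Z^{\gamma_m}$ and $X$ are driven by the same pair $(\xi,W)$, independent of the algorithm.*

The order $\epsilon^{-2}$ is the usual Monte Carlo one. It is needed in the worst case already for $\alpha=\beta=0$, where the task is to estimate a mean from independent samples.

The proofs rest on three intermediate results, established in Appendix B. The first deals with the possibility that $\nabla H$ cancels the gradient of the residual, which Proposition 2.5 does not exclude.

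**Proposition 3.4.** *Under Assumptions 2.1 and 2.3 and (3.2)–(3.3), the only stationary point of $G$ in $\mathbb R^N$ is $\mathcal L^{-1}\gamma^\star$.*

**Proposition 3.5.** *Under Assumption 2.1, Algorithm 2 satisfies $\mathbb E[v_{m+1}|\mathcal F_m]=\nabla\Phi(\gamma_m)$ and*
$$\mathbb E\big[\|v_{m+1}-\nabla\Phi(\gamma_m)\|^2\,\big|\,\mathcal F_m\big]\le\frac C{M_m}\Big(1+\frac N{M_m}+N\Phi(\gamma_m)\Big).$$

For the third result, use Proposition 2.2(a) to fix $\Lambda\le C$ such that, on $S_n\cap D$,
$$\Phi(\gamma')\le\Phi(\gamma)+\langle\nabla\Phi(\gamma),\gamma'-\gamma\rangle+\Lambda\|\gamma'-\gamma\|^2,\qquad\|\nabla\Phi\|^2\le2\Lambda\Phi. \tag{3.5}$$

**Lemma 3.6.** *Under Assumption 2.1, put*
$$U_m(s)=\Phi(\gamma_m)-s\langle\nabla\Phi(\gamma_m),v_{m+1}\rangle+\Lambda s^2\|v_{m+1}\|^2.$$
*Then $\Phi(\gamma_{m+1})\le U_m(\eta_m)$ at every step. If step $m$ is a restart, then $U_m(\eta_m)\ge8B^2$.*

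*Proof of Theorem 3.1.* The function $G$ is $C^1$ and coercive, so it has a global minimizer. Proposition 3.4 identifies it.

The map $a\mapsto\mathbf h\circ\mathcal La\in\mathbb H$ is bounded and has a bounded Lipschitz derivative. By Proposition 2.2(a), $\nabla G$ is therefore globally Lipschitz. Moreover, $\mathbf v_{m+1}+\nabla H(\mathbf a_m)$ has conditional mean $\nabla G(\mathbf a_m)$ and uniformly bounded conditional variance.

Under these conditions and (3.4), [6, Proposition 3] states that, almost surely, either $G(\mathbf a_m)\to-\infty$, or $G(\mathbf a_m)$ has a finite limit and $\nabla G(\mathbf a_m)\to0$. As $G\ge0$, the second alternative holds. By coercivity the sequence $(\mathbf a_m)$ is bounded. Each of its limit points is stationary, and so equals $\mathcal L^{-1}\gamma^\star$. The error bound is (2.3). ∎

*Proof of Theorem 3.2.* Put $V_m=\Phi(\gamma_m)-\Phi(\gamma^\star)\in[0,C]$. Proposition 2.5 gives
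$$V_m/C\le\|\nabla\Phi(\gamma_m)\|^2\le CV_m,\qquad\Phi(\gamma_m)\le V_m+C\delta_n^2,\qquad\|\gamma_m-\gamma^\star\|^2\le CV_m.$$
In view of (2.3), parts (i)–(iii) reduce to bounds on $V_m$. Take conditional expectations in Lemma 3.6 and use Proposition 3.5. For a suitable $L=e^{cT}$ we obtain
$$\mathbb E[V_{m+1}|\mathcal F_m]\le\Big(1-\frac{\eta_m}L+L\eta_m^2\Big(1+\frac N{M_m}\Big)\Big)V_m+\frac{L\eta_m^2}{M_m}\Big(1+\frac N{M_m}+N\delta_n^2\Big). \tag{3.6}$$
Since $V_m\le C$ and $\delta_n\le B$, this implies
$$\mathbb E[V_{m+1}|\mathcal F_m]\le(1-\eta_m/L)V_m+C\eta_m^2(1+N/M_m). \tag{3.7}$$

(i) By (3.7), the process $V_m+L^{-1}\sum_{j<m}\eta_jV_j+C(1+N)\sum_{j\ge m}\eta_j^2$ is a non-negative supermartingale. Hence, almost surely, $V_m$ converges and $\sum\eta_mV_m<\infty$. By (3.4), the limit is zero.

(ii) Put $x_m=\mathbb EV_m$ and $b=C\eta^2(1+N/M)$. Then (3.7) gives
$$x_{m+1}\le\frac{m-1}{m+1}\,x_m+\frac b{(m+1)^2}.$$
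Thus $x_1\le b$, and $x_m\le b/m$ by induction.

(iii) Here (3.6) gives
$$x_{m+1}\le\Big(1-\frac1{8L^3}\Big)x_m+C(1+N\delta_n^2)\theta^m.$$
The contraction factor equals $\theta-1/(16L^3)$. By induction, $x_m\le\big(x_0+16L^3C(1+N\delta_n^2)\big)\theta^m$.

(iv) We have $\Phi(\gamma_0)\le4B^2$ by (2.1). Iterating Lemma 3.6 gives
$$U_m(\eta_m)\le4B^2-\sum_{j\le m}\eta_j\big\langle\nabla\Phi(\gamma_j),v_{j+1}-\nabla\Phi(\gamma_j)\big\rangle+\Lambda\sum_{j\le m}\eta_j^2\|v_{j+1}\|^2.$$
A restart forces one of the last two terms to reach $2B^2$. The first of them is a martingale, and the second is non-decreasing in $m$. The second moment of the first and the mean of the second are both at most $C\sum_j\eta_j^2(1+N/M_j)$. Doob's and Markov's inequalities give the claim. ∎

*Proof of Corollary 3.3.* For $0\le t-s\le1$,
$$|\bar\gamma(t)-\bar\gamma(s)|\le\big|\mathbb E[\nabla\varphi(X_s)(X_t-X_s)]\big|+R\,\mathbb E|X_t-X_s|^2\le c(t-s),$$
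because the stochastic integral does not contribute to the first expectation. Jackson's theorem gives $\delta_n\le C/n$, so $N\delta_n^2\le C$. Assumption 2.3 holds by Example 2.4.

By (iii) and Proposition 2.2(a), the error is at most $C(n^{-2}+\theta^m)$. Stop at the first $m$ with $C\theta^m\le\epsilon^2/2$. Then $m\le C\log(2/\epsilon)$, and the number of samples is
$$2\sum_{j<m}M_j\le2(N+1)m+C\theta^{-m}\le C\epsilon^{-2}.\qquad∎$$

**Remark 3.7.** For an orthonormal basis, the penalty (3.3) meets all the conditions imposed on $H$ in [1]. The truncation (3.2) is the identity on a larger ball than the one used there.

Some restriction on the pair $(\mathbf h,H)$ is unavoidable. Suppose that $\mathbf h$ is locally constant outside a ball, and that $H$ vanishes near the coefficients of a constant function with value outside that ball. The conditions of [1] allow this. Algorithm 1 started there never moves, whatever the polynomial degree.

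The experiments in [1] use $\mathbf h=\mathrm{id}$ and $H=0$. With an orthonormal basis, this version of Algorithm 1 agrees with Algorithm 2 for $M_m=1$ until the first restart. Under the hypotheses of (i) and (iv), it therefore converges to $\gamma^\star$ with probability at least $1-CN\sum\eta_m^2$.

### 3.4 Two extensions

For unbounded coefficients, the existence of a solution on $[0,T]$ has to be assumed. For instance, $dX_t=\mathbb E[X_t]X_t\,dt$ with $X_0=1$ explodes at time $1$.

Given $\tau>0$, fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\tau^2]$ and $0$ on $[\tau^2+1,\infty)$. Define the cut-off
$$\chi(\gamma)(t)=\psi\Big(\int_0^t|\gamma|^2\Big)\gamma(t).$$

**Theorem 3.8 (Unbounded coefficients).** *Replace Assumption 2.1 by the following conditions.*

- *$\mathbf b(t,0)$ is bounded, and $\nabla\mathbf b(t,\cdot)$ is bounded and Lipschitz, uniformly in $t$.*
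- *$\varphi$ is $C^2$ with derivatives of polynomial growth, and $\xi$ has all moments.*
- *$\Psi$ has a fixed point $\bar\gamma\in\mathbb H$, and $\tau\ge\|\bar\gamma\|+1$.*

*Then there is $B\ge1$ with $\mathbb E\|\varphi(Z^{\chi(\gamma)})\|^2\le B^2$ for all $\gamma\in\mathbb H$. Define $D$ with this $B$, and replace $(Z^\gamma,Y^{\gamma,u})$ by $(Z^{\chi(\gamma)},Y^{\chi(\gamma),\chi'(\gamma)u})$ in the objective and in (3.1). Then Proposition 2.5 and Theorem 3.2 remain true. The constants $C$, $L$ and $c_0$ now depend on all the data and on $\psi$ and $B$, but still not on $S_n$. The limit $\gamma^\star$ is the unique minimizer of the original residual $F$ on $S_n\cap\{\|\gamma\|\le\tau\}$.*

This covers the polynomial drift model of [1, Section 4.2],
$$dX_t=\big(\mathbb E[X_t]-X_t\mathbb E[X_t^2]+\delta X_t\big)dt+X_t\,dW_t,\qquad X_0=x_0,$$
which was treated there only numerically. Its moment equations are $m_1'=(1+\delta-m_2)m_1$ and $m_2'=2m_1^2+(1+2\delta-2m_2)m_2$. They keep $m_2\ge0$ and hence have a global solution, which provides $\bar\gamma$.

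The second extension returns to bounded coefficients. Weighted objectives were suggested in [1, Remark 2.14], with more weight near $T$. A rapidly decaying weight removes Assumption 2.3, at the price of measuring the error in the weighted norm.

**Proposition 3.9 (Weighted objective).** *Let Assumption 2.1, (3.2) and (3.4) hold, and let $S_n$ be arbitrary. Put $w(t)=e^{\mu t}$ with $\mu\ge C$. Use $\|\cdot\|_w$ and its scalar product in the definition of $F$ and in step 2 of Algorithm 1. Take $H(a)=\nu(\|\mathcal La\|-3B)_+^2$ with $\nu>\Gamma/B$, where $\Gamma$ refers to the weighted objective. Then, from every starting point, Algorithm 1 converges almost surely to the unique global minimizer $a^\star$ of $G$, and $\|\mathcal La^\star-\bar\gamma\|_w\le3\delta_n$.*

Both results are proved in Appendix B.

## 4. An example with non-global local minima

For the unweighted objective, the exponential dependence on $T$ in Example 2.4 cannot be avoided.

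**Theorem 4.1.** *There are absolute constants $R$ and $T_0$ with the following property. For each $T\ge T_0$ there is an equation (1.1), with $d=2$, $K=3$, $\beta=0$ and deterministic $\xi$, that satisfies Assumption 2.1 with this $R$. For every $n\in[3T,e^{T/3}]$, with $S_n$ the polynomials of degree at most $n$:*

*(i) $\bar\gamma\in S_n$, so $\min\Phi=0$;*

*(ii) there is an open set $O\subset S_n$, at distance at least $1/4$ from $\bar\gamma$, that contains a non-global local minimizer of $\Phi$;*

*(iii) if $\eta_m\le1/\Lambda$ for all $m$, neither algorithm leaves $O$ when started there.*

*Proof.* Fix a non-decreasing $\vartheta\in C_b^\infty(\mathbb R)$ with $\vartheta(x)=x$ on $[-100,100]$. Fix $\zeta\in C_c^\infty((0,3)\times(-3,3))$ with $\zeta=1$ on $[0.1,2]\times[-2,2]$. Put $j=\lceil e^{T/3}\rceil$, $\omega=4\pi j$ and $\epsilon_0=\omega^{-2}/10$. Writing $\gamma=(\gamma^1,\gamma^2,\gamma^3)$, define
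$$\gamma\alpha=(\gamma^1,\gamma^2),\qquad\xi=(0,-T),\qquad\varphi(x,y)=\big(\vartheta(x),\,1,\,\omega^{-2}\zeta(x,y)\sin\omega y\big).$$
Assumption 2.1 holds with an absolute $R$. We have $Z^\gamma=(x,y)$, where $x(t)=\int_0^t\gamma^1$ and $y(t)=-T+\int_0^t\gamma^2$. Hence $\bar\gamma\equiv(0,1,0)$, which proves (i).

*Step 1: a barrier.* We claim that $F(\gamma)>\epsilon_0$ whenever $\gamma\in S_n$ and $x(T)=1$. Suppose instead that $F(\gamma)\le\epsilon_0$, and let $\mathcal I=[T-1,T]$.

Solving $x'=\vartheta(x)+r^1(\gamma)$ backwards from $T$ gives $|x(t)-e^{t-T}|\le\epsilon_0$ on $\mathcal I$. Also $|y(t)-(t-T)|\le\sqrt T\epsilon_0$. So, for large $T$, $\zeta(x,y)=1$ on $\mathcal I$, and
$$\big\|\gamma^3-\omega^{-2}\sin\omega(\cdot-T)\big\|_{L^2(\mathcal I)}\le\epsilon_0+\omega^{-1}\sqrt T\epsilon_0\le\omega^{-2}/5. \tag{4.1}$$

The interval $\mathcal I$ consists of $2j$ periods of the sine, and $\gamma^3$ changes sign inside at most $n\le j$ of them. Each remaining period contains a half-period on which the product of $\gamma^3$ and the sine is non-positive. That half-period contributes at least $\omega^{-4}/(8j)$ to the square of the left side of (4.1). The total is at least $\omega^{-4}/8$, which contradicts (4.1).

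*Step 2: a low point beyond the barrier.* Take $\gamma=(p,1,0)$ with $p(t)=100e^{-T}\sum_{i=0}^nt^i/i!$. Since $n\ge3T$, on $[0,T]$ we have
$$\frac{t^{n+1}}{(n+1)!}\le\Big(\frac{eT}{n+1}\Big)^{n+1}\le1,\qquad\sum_{i\ge n+2}\frac{t^i}{i!}\le\sum_{l\ge1}3^{-l}\le1.$$
It follows that
$$0\le x\le100,\qquad|p-x|\le100e^{-T},\qquad x(t)\ge100(e^{t-T}-2e^{-T}).$$
For large $T$ we have $x(t)\ge3$ when $t\ge T-3$, while $y(t)\le-3$ when $t\le T-3$. So $\zeta(x,y)\equiv0$. Therefore $x(T)>1$ and $F(\gamma)\le100\sqrt Te^{-T}<\epsilon_0$.

*Step 3: conclusion.* Let
$$O=\{\gamma\in S_n:\ x(T)>1,\ F(\gamma)<\epsilon_0\}.$$
This set is open, non-empty by Step 2, and contained in the ball of radius $2B$ by (2.1). By Step 1, $F=\epsilon_0$ on its boundary. So $O$ contains a local minimizer of $\Phi$.

Let $\gamma\in O$. If $x\ge1/2$ on $\mathcal I$, then $\vartheta(x)\ge1/2$ there, and $\|\gamma^1\|\ge1/2-\epsilon_0$. Otherwise $\|\gamma^1\|\ge\int_{\mathcal I}|\gamma^1|\ge1/2$. In both cases $\|\gamma-\bar\gamma\|\ge1/4$. Since $\bar\gamma$ is the only zero of $F$, (ii) follows.

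On $O$, both algorithms are deterministic gradient descent for $\Phi$ when the basis is orthonormal, which is how (iii) is to be read. By (3.5), $\Phi$ does not exceed its initial value along a step with $\eta_m\le1/\Lambda$, as long as the step remains in $D$. So the step cannot reach $\partial O$. For Algorithm 1 in a general basis, the same argument applies with $1/\Lambda$ replaced by $1/(\Lambda\|\mathcal L\|^2)$. ∎

## Appendix A. Stability estimates

We use a standard Gronwall estimate.

**Lemma A.1.** *Let $p\ge2$, and let $d\Theta_t=b_t\,dt+\sigma_t\,dW_t$ with $\Theta_0=0$. Suppose that $|b_t|+|\sigma_t|\le\kappa(t)|\Theta_t|+f_t$, where $\kappa\in L^2([0,T])$ is deterministic and $\int_0^T\|f_t\|_p^2dt<\infty$. Then*
$$\|\Theta_t\|_p^2\le2p\int_0^t\exp\Big(\int_s^t(1+2p\kappa^2)\Big)\|f_s\|_p^2\,ds.$$

*Proof.* By stopping and Fatou's lemma, we may assume that $\Theta$ is bounded. For $\epsilon>0$, put $y(t)=\|(\epsilon+|\Theta_t|^2)^{1/2}\|_p^2$. Itô's formula and Hölder's inequality give
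$$y'\le2\sqrt y\,\|b\|_p+(p-1)\|\sigma\|_p^2\le(1+2p\kappa^2)y+2p\|f\|_p^2.$$
Apply Gronwall's lemma and let $\epsilon\to0$. ∎

*Proof of Proposition 2.2.* Put $\lambda(t)=\int_0^t(1+|\gamma|^2)$, so that $\lambda(T)\le cT$. Write $Z=Z^\gamma$, $Z'=Z^{\gamma'}$, $\Delta=Z'-Z$ and $z=\gamma'-\gamma$. Lemma A.1 applies, with $\kappa=c|\gamma|$, to each of the following processes in turn.

| $\Theta$ | $f/c$ |
|---|---|
| $Y^{\gamma,u}$ | $\lvert u\rvert\,\lvert\mathbf b(t,Z)\rvert$ |
| $\Delta$ | $\lvert z\rvert\,\lvert\mathbf b(t,Z')\rvert$ |
| $\Delta-Y^{\gamma,z}$ | $\lvert z\rvert\lvert\Delta\rvert+\lvert\gamma\rvert\lvert\Delta\rvert^2$ |
| $Y^{\gamma',u}-Y^{\gamma,u}$ | $\lvert u\rvert\lvert\Delta\rvert+(\lvert z\rvert+\lvert\gamma\rvert\lvert\Delta\rvert)\lvert Y^{\gamma',u}\rvert$ |

For every $p\ge2$, the first two rows give
$$\|Y_t^{\gamma,u}\|_p^2\le c\int_0^te^{c(\lambda(t)-\lambda(s))}|u(s)|^2ds,\qquad\|\Delta_t\|_p^2\le c\int_0^te^{c(\lambda(t)-\lambda(s))}|z(s)|^2ds. \tag{A.1}$$
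Using (A.1) with exponent $2p$, the last two rows give
$$\|\Delta_t-Y_t^{\gamma,z}\|_p\le C\int_0^t|z|^2,\qquad\|Y_t^{\gamma',u}-Y_t^{\gamma,u}\|_p\le C\|z\|\|u\|. \tag{A.2}$$

(a) Combine (A.1) and (A.2) with the bound $|\nabla\varphi|\le R$ and the inequalities
$$|\varphi(Z')-\varphi(Z)-\nabla\varphi(Z)Y^{\gamma,z}|\le R|\Delta|^2+R|\Delta-Y^{\gamma,z}|,$$
$$|\nabla\varphi(Z')Y^{\gamma',u}-\nabla\varphi(Z)Y^{\gamma,u}|\le R|\Delta||Y^{\gamma',u}|+R|Y^{\gamma',u}-Y^{\gamma,u}|.$$
This gives all the estimates in (a). The argument works on any ball, so it also proves differentiability on $\mathbb H$.

(b) Let $s\le t$ and $Y=Y^{\gamma,u}$. The Burkholder–Davis–Gundy inequality gives $\|Z_t-Z_s\|_p^2\le C(\lambda(t)-\lambda(s))$. Hence $|\Psi(\gamma)(t)-\Psi(\gamma)(s)|^2$ satisfies the same bound.

The martingale part of $Y_t-Y_s$ has conditional mean zero at time $s$. Therefore
$$A_\gamma u(t)-A_\gamma u(s)=\mathbb E\big[(\nabla\varphi(Z_t)-\nabla\varphi(Z_s))Y_t\big]+\mathbb E\Big[\nabla\varphi(Z_s)\int_s^t(u\alpha+\gamma\nabla\alpha\,Y)\Big].$$
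By the Cauchy–Schwarz inequality, the last term is at most $C\sqrt{t-s}\,\|u\|$. Thus
$$|A_\gamma u(t)-A_\gamma u(s)|^2\le C\|u\|^2(\lambda(t)-\lambda(s)).$$
If a function $f$ satisfies $|f(t)-f(s)|^2\le b(\lambda(t)-\lambda(s))$ for all $s\le t$, then summing over the cells gives $\|(I-J_k)f\|^2\le b\lambda(T)T/k$. This proves (b).

(c) Let $(f,g)$ be either $(A_\gamma u,u)$ or $(\Psi(\gamma')-\Psi(\gamma),z)$. By (A.1), there is a constant $c_1$ of type $c$ such that
$$|f(t)|^2\le c_1\int_0^te^{c_1(\lambda(t)-\lambda(s))}|g(s)|^2ds. \tag{A.3}$$
Let $\underline t$ be the left endpoint of the cell containing $t$, and put $w(t)=e^{9c_1\lambda(\underline t)}$. Then $1\le w\le C$. For $s\le t$,
$$e^{c_1(\lambda(t)-\lambda(s))}\frac{w(s)}{w(t)}\le e^{-8c_1(t-s)}e^{9c_1(\lambda(t)-\lambda(\underline t))}\le e^{-8c_1(t-s)}+C\big(\lambda(t)-\lambda(\underline t)\big).$$
The integral of the right side over $t\in[s,T]$ is at most $1/(8c_1)+C/k$. By (A.3) and Fubini's theorem,
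$$\|f\|_w^2\le\big(\tfrac18+C/k\big)\|g\|_w^2\le\tfrac14\|g\|_w^2$$
once $k\ge8C$. ∎

## Appendix B. Proofs

### B.1 The intermediate results

*Proof of Proposition 3.4.* Regard $G$ and $H$ as functions of $\gamma=\mathcal La\in S_n$. Put $\varrho=\|\gamma-\Pi\gamma\|$, so that $\|\gamma\|-B\le\varrho\le\|\gamma\|$. When $\varrho>3B$, the derivative of $H$ in a direction $u\in S_n$ is
$$2\nu(1-3B/\varrho)\langle\gamma-\Pi\gamma,u\rangle.$$

*Case 1: $\|\gamma\|\ge5B$.* Since $0\in\mathcal C$, we have $\langle\gamma-\Pi\gamma,\gamma\rangle\ge\varrho^2$. So the derivative of $H$ in the direction $\gamma$ is at least
$$2\nu(\varrho-3B)\varrho\ge\nu B\|\gamma\|>\Gamma\|\gamma\|.$$
Hence $\gamma$ is not stationary.

*Case 2: $\|\gamma\|<5B$ and $\varrho\le3B$.* Here $\nabla G=\nabla\Phi$, by (3.2). By Proposition 2.5, this vanishes exactly at $\gamma^\star$. That point belongs to this case, because $\|\gamma^\star\|\le2B$.

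*Case 3: $\|\gamma\|<5B$ and $\varrho>3B$.* Here $G=\Phi+H$ near $\gamma$. We find a direction in which both terms strictly increase. Write $r=r(\gamma)$ and $A=A_\gamma$, and note that $\|r\|\ge2B$ by (2.1). With $w$ from Proposition 2.2(c), put
$$u=(I-J)r+wJr=\gamma+(wJr-J\gamma)-(I-J)\Psi(\gamma).$$
On the right, the first term lies in $S_n$, the second is a step function of norm at most $C$, and the third has norm at most $C\varepsilon$. Hence
$$\|u\|\le C,\qquad\|Qu\|\le C\varepsilon. \tag{B.1}$$

Consider $\Phi$ first. Since $(I-J)r$ is orthogonal to all step functions and $w\ge1$,
$$\mathcal E:=\langle r,u\rangle=\|(I-J)r\|^2+\int_0^Tw|Jr|^2\ge4B^2,\qquad\|u\|_w^2\le\mathcal E.$$
Parts (c) and (b) of Proposition 2.2 give, respectively,
$$|\langle Jr,Au\rangle|\le\mathcal E^{1/2}\|Au\|_w\le\mathcal E/2,\qquad|\langle(I-J)r,Au\rangle|=|\langle r,(I-J)Au\rangle|\le C\varepsilon.$$
Together with (B.1), this yields $\langle r,(I-A)Pu\rangle\ge2B^2-C\varepsilon>0$.

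Now consider $H$. Split $\gamma-\Pi\gamma=(I-J)\gamma+(J\gamma-\Pi\gamma)$ to obtain
$$\langle\gamma-\Pi\gamma,u\rangle=\langle(I-J)\gamma,(I-J)r\rangle+\int_0^Tw\,(J\gamma-\Pi\gamma)\cdot(J\gamma-J\Psi(\gamma)).$$
The first term is at least $\|(I-J)\gamma\|^2-C\varepsilon$. For the second, note that $|J\Psi(\gamma)|\le R$ pointwise, and that $(x-\pi x)\cdot(x-y)\ge|x-\pi x|^2$ whenever $|y|\le R$. So the second term is at least $\|J\gamma-\Pi\gamma\|^2$. By (B.1),
$$\langle\gamma-\Pi\gamma,Pu\rangle\ge\varrho^2-C\varepsilon>0.$$
Thus $G$ has a positive derivative in the direction $Pu\in S_n$, and $\gamma$ is not stationary. ∎

*Proof of Proposition 3.5.* Condition on $\mathcal F_m$, drop the index $m$, and write $r=r(\gamma)$ and $A=A_\gamma$. Unbiasedness follows from the independence of $\hat r$ and $\hat A$. We have $\mathbb E\|\hat r-r\|^2\le B^2/M$, and Proposition 2.2(a) gives $\mathbb E\|(\hat A-A)e_i\|^2\le C/M$. Now
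$$\tfrac12\langle v-\nabla\Phi(\gamma),e_i\rangle=\langle(I-A^*)(\hat r-r),e_i\rangle-\langle\hat r,(\hat A-A)e_i\rangle.$$
By Bessel's inequality, the second moments of the first terms sum to at most $C/M$. By independence, those of the second terms sum to at most
$$\mathbb E\|\hat r\|^2\cdot CN/M\le\big(\Phi(\gamma)+B^2/M\big)CN/M.\qquad∎$$

*Proof of Lemma 3.6.* If there is no restart, the claim is (3.5). Suppose that there is one. Then $\|\gamma_m-s_0v_{m+1}\|=5B$ for some $s_0\in[0,\eta_m]$, and (2.1) and (3.5) give $U_m(s_0)\ge16B^2$. For every $s$,
$$U_m(s)\ge\Phi(\gamma_m)-\frac{\|\nabla\Phi(\gamma_m)\|^2}{4\Lambda}\ge\tfrac12U_m(0).$$
By convexity of $U_m$,
$$16B^2\le\max\{U_m(0),U_m(\eta_m)\}\le2U_m(\eta_m).$$
Hence $U_m(\eta_m)\ge8B^2\ge\Phi(0)=\Phi(\gamma_{m+1})$. ∎

### B.2 The extensions

*Proof of Theorem 3.8.* Constants may now depend on all the data. Apply Lemma A.1 to $Z^\gamma-\xi$, with $\kappa=C|\gamma|$ and $f=C|\gamma|(1+|\xi|)$. This shows that, for every $p$, $\sup_t\|Z_t^\gamma\|_p$ is bounded on balls of $\mathbb H$.

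In Appendix A, the bounds that are no longer available concern $\mathbf b(t,Z)$, $\nabla\varphi(Z)$, and the Lipschitz constants of $\varphi$ and $\nabla\varphi$ on a segment joining two values of the processes. Each of these is now dominated by a polynomial in those values, so all its moments are bounded. The table therefore still gives (A.1) and (A.2) for every $p$. Hölder's inequality then gives parts (a) and (b) of Proposition 2.2 for $\Psi$ on every ball.

Next, a change of variables gives
$$\|\chi(\gamma)\|^2=\int_0^{\|\gamma\|^2}\psi^2\le\tau^2+1.$$
This proves the existence of $B$.

The map $\gamma\mapsto\int_0^\cdot|\gamma|^2$ is a continuous quadratic map from $\mathbb H$ to $C([0,T])$. Hence $\chi:\mathbb H\to\mathbb H$ is $C^2$, with derivatives bounded on balls. The restriction of $\chi(\gamma)$ to $[0,t]$ depends only on that of $\gamma$, so the same derivative bounds hold in $L^2([0,t])$ for every $t$.

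By the chain rule, parts (a) and (b) hold for $\Psi\circ\chi$ and the modified processes. Part (a) implies (A.3) with a data-dependent $c_1$, and so (c) holds too. Also, $\bar\gamma$ is a fixed point of $\Psi\circ\chi$, since $\chi$ is the identity on the ball of radius $\tau$.

These facts and the bound defining $B$ are all that the proofs of Propositions 2.5 and 3.5, Lemma 3.6 and Theorem 3.2 use. Finally, $\|\gamma^\star-\bar\gamma\|\le C\varepsilon\le1$. So $\gamma^\star$ lies in the ball of radius $\tau$, on which the two residuals agree. ∎

*Proof of Proposition 3.9.* Let $\gamma,\gamma'\in D$, and put $u=\gamma'-\gamma$ and $\rho=\Psi(\gamma')-\Psi(\gamma)-A_\gamma u$. Proposition 2.2(a) and Fubini's theorem give
$$\|\Psi(\gamma')-\Psi(\gamma)\|_w^2\le C\mu^{-1}\|u\|_w^2,$$
$$|\langle r(\gamma),\rho\rangle_w|\le C\int_0^T|u(s)|^2\int_s^Te^{-\mu t}|r(\gamma)(t)|\,dt\,ds\le C\mu^{-1/2}\|u\|_w^2.$$
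For $\mu\ge C$, the map $\Psi$ is therefore $\frac12$-Lipschitz on $D$ for $\|\cdot\|_w$, and
$$\|r(\gamma')\|_w^2-\|r(\gamma)\|_w^2-2\langle r(\gamma),(I-A_\gamma)u\rangle_w=\|r(\gamma')-r(\gamma)\|_w^2-2\langle r(\gamma),\rho\rangle_w\ge\tfrac18\|u\|_w^2.$$
Since $H$ is convex, $G$ is strictly convex on $\mathcal L^{-1}(S_n\cap D)$. If $\|\gamma\|\ge5B$, the derivative of $H$ in the direction $\gamma$ is at least $4\nu B\|\gamma\|>\Gamma\|\gamma\|$, so $\gamma$ is not stationary. Hence $G$ has exactly one stationary point, its global minimizer $a^\star$, and $\mathcal La^\star\in D$. Convergence follows as in Theorem 3.1.

Finally, $H$ vanishes at $\mathcal L^{-1}P\bar\gamma$, so
$$\|\mathcal La^\star-\bar\gamma\|_w\le2\|r(\mathcal La^\star)\|_w\le2\|r(P\bar\gamma)\|_w\le3\|Q\bar\gamma\|_w\le3\delta_n.\qquad∎$$
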